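# Graph-Valued Coordinates, Random Walks, and Dimension Reduction in $L_1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard polynomial lower bounds for dimension reduction in $L_1$ are built from series-parallel graphs. We ask whether these graphs are the only obstruction. Does dimension reduction become possible if each coordinate of an $\ell_1$-sum may take values in a series-parallel graph, a planar graph, or a member of some other fixed class $\mathcal Y$ of metric spaces? We prove the following.

—For every class $\mathcal Y$, either one coordinate suffices to embed each finite subset of $\ell_1$ almost isometrically, or some $n$-point subsets of $\ell_1$ need $n^{\Omega(1/D^C)}$ coordinates for distortion $D$, with constants depending on $\mathcal Y$. If $\mathcal Y$ has uniformly bounded Markov type 2 constant, as do planar graphs and graphs excluding a fixed minor, one can take $C=3$.

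—For fixed $\varepsilon>0$, the Brinkman–Charikar bound $n^{\Omega(1/D^2)}$ holds even for coordinates of treewidth $n^{1/2-\varepsilon}$. It holds both for a subset of $\ell_1$ and for a planar graph.

—For every fixed $k\ge1$ and fixed distortion, some graphs of treewidth $k+1$ need polynomially many coordinates of treewidth $k$.

## 1. INTRODUCTION

Brinkman and Charikar [4] found $n$-point subsets of $\ell_1$ whose embeddings into $\ell_1^N$ with distortion $D$ require $N\ge n^{\Omega(1/D^2)}$. Their example, and those in the later proofs and refinements [15, 14, 1, 21], are built from series-parallel graphs. Brinkman, Karagiozova, and Lee [5] matched this bound for all series-parallel metrics. Along the way, they showed that every such metric embeds with constant distortion into a product of two very simple graphs, which they call bundle trees.

The hard examples therefore become easy once a coordinate is allowed to be a graph instead of a line. We study whether this is a feature of the examples or of $L_1$ itself.

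Let $\mathcal Y$ be a class of metric spaces and $(X,d)$ a finite metric space. A *$\mathcal Y$-pseudometric* on $X$ is a function $\rho(x,y)=w\cdot d_Y(f(x),f(y))$, where $Y\in\mathcal Y$, $f:X\to Y$, and $w\ge0$. Let $\dim_{\mathcal Y}(X,D)$ be the least $N$ for which there are $\mathcal Y$-pseudometrics with
$$d/D\le\rho_1+\dots+\rho_N\le d .$$
For $\mathcal Y=\{\mathbb R\}$, this is the usual dimension in $\ell_1$.

We work with a relaxation. For $s,D\ge1$, an *$(s,D)$-embedding of $X$ over $\mathcal Y$* is a random $\mathcal Y$-pseudometric $\rho$ such that

1. $\rho\le s\cdot d$ with probability one, and
2. $d/D\le\mathbb E\rho\le d$.

For $\mathcal Y=\{\mathbb R\}$, these are the $\ell_1^{\mathrm{dom}(s)}$ embeddings of [5]. Given $N$ coordinates, taking $\rho=N\rho_i$ for a uniformly random $i$ gives an $(N,D)$-embedding. So every lower bound on $s$ below is also a lower bound on $\dim_{\mathcal Y}(X,D)$.

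**Dimension reduction over a class.** A class that already contains all finite $\ell_1$ metrics makes the problem trivial. One might hope that a much smaller class is enough.

QUESTION 1. *Is there a class $\mathcal Y$, not containing all finite subsets of $\ell_1$ almost isometrically, such that $\dim_{\mathcal Y}(X,O(1))=n^{o(1)}$ for all $n$-point $X\subseteq\ell_1$? Do series-parallel or planar graphs have this property?*

**Products of simpler graphs.** Series-parallel graphs embed into products of two bundle trees, and grids are products of two paths. This suggests a second question.

QUESTION 2. *Do planar metrics embed with bounded distortion into products of a few graphs of bounded treewidth? Do graphs of treewidth $k+1$ embed into products of a few graphs of treewidth $k$?*

We have not found these questions in the literature. We answer both negatively.

### 1.1 Results and related work

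**All or nothing.** In Section 3.1 we define an explicit $n$-point subset $X_n$ of a Hamming cube. It depends on neither $\mathcal Y$ nor $D$.

THEOREM 1.1 (**Dichotomy**). *For every class $\mathcal Y$ of metric spaces, exactly one of the following holds.*

1. *For every $\varepsilon>0$, every finite subset of $\ell_1$ embeds with distortion $1+\varepsilon$ into a single member of $\mathcal Y$.*
2. *There are $c,C>0$ such that, for all $n$ and $D$, every $(s,D)$-embedding of $X_n$ over $\mathcal Y$ has $1+s\ge n^{c/D^C}$.*

THEOREM 1.2 (**Markov type 2**). *Suppose that every member of $\mathcal Y$ has Markov type 2 with constant at most $M$, where $M\ge1$. Then every $(s,D)$-embedding of $X_n$ over $\mathcal Y$ has $1+s\ge n^{c/(MD)^3}$, where $c>0$ is universal.*

One can take $M=O(1)$ for series-parallel graphs [5]. By Ding, Lee, and Peres [9, Cor. 3.3], one can take $M=O(h^2)$ for $K_h$-minor-free graphs and $M=O(\log(1+\lambda))$ for $\lambda$-doubling spaces.

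The closest earlier results are of two kinds. The argument of Lee and Naor [15], and its extension to the nuclear norm [18], give polynomial bounds but rely on uniform convexity. They cannot handle coordinates that contain the diamond graphs. The type theorem of Bourgain, Milman, and Wolfson [3] applies to every class outside case 1. Its test space, however, is the Hamming cube, which lies in $\ell_1^{\log_2 n}$, so by itself it cannot give a superlogarithmic bound.

Theorem 1.1 also has a consequence for Banach spaces.

COROLLARY 1.3. *Let $Y$ be a Banach space of nontrivial Rademacher type. If $X_n$ embeds with distortion $D$ into an $N$-dimensional subspace of $L_1(Y)$, then $1+N\ge n^{c/D^C}$, where $c,C>0$ depend only on $Y$.*

This includes the nonreflexive spaces of type 2 of James [12], which contain all diamond graphs with bounded distortion [13].

**Coordinates of small treewidth.** Here we recover the exponent of Brinkman and Charikar.

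THEOREM 1.4. *For every $\varepsilon\in(0,\frac12)$ and all sufficiently large $n$, there are an $n$-vertex planar graph and an $n$-point subset of $\ell_1$ with the following property. Every $(s,D)$-embedding of either space over the graphs of treewidth at most $n^{1/2-\varepsilon}$ has $1+s\ge n^{c\varepsilon/D^2}$, where $c>0$ is universal.*

The exponent $\frac12$ cannot be increased for planar graphs, since they have treewidth $O(\sqrt n)$.

**Excluded minors.** Finally, the treewidth cannot be lowered even by one.

THEOREM 1.5. *For all $h\ge3$ and $D\ge1$ there is $c>0$ such that the following holds for all sufficiently large $n$. There is an $n$-vertex graph of treewidth at most $h-1$ all of whose $(s,D)$-embeddings over $K_h$-minor-free graphs have $1+s\ge n^c$. For $h=4$, the graph is planar.*

Graphs of treewidth $k$ exclude $K_{k+2}$, so this answers the second part of Question 2. In particular, planar graphs of treewidth 3 need polynomially many series-parallel coordinates.

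Carroll and Goel [6] and Chakrabarti, Jaffe, Lee, and Vincent [7] proved related separations for distributions over *non-contracting* maps. Our coordinates may collapse most of the graph, so those bounds do not apply. Indeed, a recent preprint [20] shows that graphs of bounded treewidth embed into $L_1$ with bounded distortion when the number of coordinates is unrestricted. We do not use that result.

We do not know whether the exponent in Theorem 1.2 is optimal.

QUESTION 3. *Can $D^3$ be replaced by $D^2$, for some $n$-point subsets of $\ell_1$, when the coordinates are planar?*

### 1.2 Techniques & proof overview

**Amplification.** All of our examples contain a recursively nested family of copies of one graph $H$. An entropy argument shows that, if $s$ is small, there is a copy on which a typical coordinate stretches all edges almost equally. This step assumes nothing about $\mathcal Y$. It is a variant of the arguments of Lee and Naor [15] and Regev [21], and of coarse differentiation as used by Lee and Raghavendra [16].

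**Type and random walks.** When $H$ is a cube, a type inequality says that a map stretching all edges equally must shrink the diagonals. The difficulty is that type inequalities involve second moments, while we control only entropy. For Markov type, we run a walk that refuses to cross badly stretched edges. For general type, we move the vertices from which many paths meet such edges.

**Treewidth and minors.** For Theorem 1.4, we fill the faces of the diamond graph with grids. A map from the resulting simply connected space into a graph of small treewidth factors through a space that is nearly a tree. For Theorem 1.5, we join a hard example to two new terminals. Some coordinate must then keep the terminals far from the example, which adds two vertices to a clique minor in its target.

## 2. PRELIMINARIES

Graphs used as coordinates are connected and have arbitrary positive edge lengths. The graphs we construct have unit lengths. For an edge $e=xy$ we write $\rho(e)=\rho(x,y)$. By Carathéodory's theorem, we may assume that $(s,D)$-embeddings are finitely supported.

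A space $Y$ has *Markov type 2 with constant $M$* [2] if
$$\mathbb E\,d_Y(f(Z_t),f(Z_0))^2\le M^2t\;\mathbb E\,d_Y(f(Z_1),f(Z_0))^2$$
for all $t$, all stationary reversible chains $\{Z_t\}$ on a finite set, and all maps $f$ from that set to $Y$.

Let $Q_k=\{0,1\}^k$ be the Hamming cube, and let $\bar x$ be the antipode of $x$. We use the following form of the type theorem. See [17, Lemma 5] for the statement, and [17, Remark 1] for the passage from a single space to a class.

THEOREM 2.1 ([3]). *If case 1 of Theorem 1.1 fails, then there are an integer $k_0\ge2$ and $\beta\in(0,1]$ such that, for every power $k$ of $k_0$ and every $\mathcal Y$-pseudometric $\sigma$ on $Q_k$,*
$$\big(\mathbb E_x\,\sigma(x,\bar x)^2\big)^{1/2}\le k^{1-\beta}\big(\mathbb E_e\,\sigma(e)^2\big)^{1/2}.$$
*Here $x$ is a uniformly random vertex and $e$ is a uniformly random edge.*

### 2.1 Graded graphs and towers

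A *graded graph* is a connected graph $H$ with terminals $a\ne b$ in which every edge lies on a shortest $a$-$b$ path. We put $L=d_H(a,b)$ and call $\mathrm{ht}(x)=d_H(a,x)$ the *height* of $x$. Let $\pi$ be the law of a uniformly random edge of a uniformly random shortest $a$-$b$ path. Every edge has $\pi(e)>0$.

A *copy* of $H$ in a metric space $X$ is an embedding of $V(H)$ that multiplies all distances by a common factor, called its *edge length*. A pseudometric on $X$ *induces* one on $H$: restrict it to the copy and divide by the edge length.

An *$H$-tower of depth $0$* on a pair of points is just that pair. An *$H$-tower of depth $m$* on the pair consists of a copy of $H$ having the pair as terminals, together with a tower of depth $m-1$ on each edge of the copy.

The basic example is the usual recursive construction (see [16]). Let $H^{(0)}$ be an edge, and obtain $H^{(m)}$ from $H$ by replacing each edge with $H^{(m-1)}$. Then $H^{(m)}$ is graded, has at most $2|E(H)|^m$ vertices, and contains an $H$-tower of depth $m$.

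### 2.2 Amplification

For a pseudometric $\sigma$ on $H$, put $u_e=1+\sigma(e)$ and $\mu=\sum_e\pi(e)u_e$, and define
$$\mathrm{Ent}=\sum_e\pi(e)\,u_e\ln\frac{u_e}{\mu},\qquad \mathrm{Exc}=\mu-1-\frac{\sigma(a,b)}L .$$
Both are nonnegative, by Jensen's inequality and the triangle inequality respectively. We also put
$$\lambda=\max_e\sigma(e),\qquad \mathrm{Def}=L\lambda-\sigma(a,b)\ge0 .$$

LEMMA 2.2 (**Amplification**). *Suppose that $X$ contains an $H$-tower of depth $m\ge1$. Let $\rho$ be a random pseudometric on $X$ with $\rho\le s\cdot d$ and $\mathbb E\rho\le d$, and set $\eta=2\ln(1+s)/m$. Then on some copy in the tower, the induced random pseudometric satisfies*
$$\mathbb E\mu\le2,\qquad \mathbb E[\mathrm{Ent}+\mathrm{Exc}]\le\eta,\qquad \mathbb E\,\mathrm{Def}\le L\Big(\frac{2\sqrt\eta}{\min_e\pi(e)}+\eta\Big).$$

PROOF. The bound $\mathbb E\mu\le2$ holds on every copy. Independently of $\rho$, descend the tower as follows. Let $e_0$ be the top pair, and let $e_{j+1}$ be a $\pi$-random edge of the copy on $e_j$. Put $U_j=1+\rho(e_j)/d(e_j)$ and $\Phi(t)=t\ln t$.

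Condition on $\rho$ and on the descent up to $e_j$, and consider the copy on $e_j$. The conditional mean of $\Phi(U_{j+1})$ is $\mathrm{Ent}+\Phi(\mu)$. Moreover $\mu=U_j+\mathrm{Exc}$, and $\Phi'\ge1$ on $[1,\infty)$. So this mean is at least $\Phi(U_j)+\mathrm{Ent}+\mathrm{Exc}$.

Now sum over $j<m$. Since $\Phi(U_0)\ge0$ and $\mathbb E\Phi(U_m)\le\ln(1+s)\,\mathbb EU_m\le2\ln(1+s)$, some copy has $\mathbb E[\mathrm{Ent}+\mathrm{Exc}]\le\eta$.

By Pinsker's inequality, $\sum_e\pi(e)|u_e-\mu|\le\sqrt{2\mu\,\mathrm{Ent}}$. On the chosen copy, the right side has expectation at most $2\sqrt\eta$ by Cauchy–Schwarz. The last claim follows from $\mathrm{Def}=L(\max_eu_e-\mu)+L\cdot\mathrm{Exc}$. $\square$

## 3. COORDINATES OF NONTRIVIAL TYPE

### 3.1 Cubes: Basic construction

The cube $Q_T$ is graded, with the all-zeros and all-ones vectors as terminals. Define the *level* of an edge to be the Hamming weight of its lower end. Then $\pi$ chooses a uniform level in $\{0,\dots,T-1\}$, followed by a uniform edge of that level.

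We build a $Q_T$-tower of depth $m$ in $\{0,1\}^{T^m}$, starting from the pair $\{\mathbf 0,\mathbf 1\}$. Consider a pair $\{x,x+\mathbf 1_B\}$, where $x$ vanishes on the set of coordinates $B$. Split $B$ into equal blocks $B_1,\dots,B_T$, and use the copy
$$\Big\{x+\sum_{i\in S}\mathbf 1_{B_i}: S\subseteq[T]\Big\}.$$
Its edges are again pairs of this form, so we can recurse. For $m\ge1$, the tower has at most $2(T2^{T-1})^m\le4^{Tm}$ points.

Let $m(T)=\lfloor\log_2n/(4T)\rfloor$. Define $X_n$ as the union of the towers of depth $m(T)$, over all $T\ge2$ with $m(T)\ge1$, placed in a common cube. There are at most $\sqrt n$ towers, each with at most $\sqrt n$ points. We add arbitrary points to make the size exactly $n$.

Fix an $(s,D)$-embedding of $X_n$ and a value of $T$. If $m(T)\ge1$, Lemma 2.2 gives a random $\mathcal Y$-pseudometric $\sigma$ on $Q_T$ with
$$\mathbb E\sigma\ge d/D,\qquad\mathbb E\mu\le2,\qquad\mathbb E\,\mathrm{Ent}\le\eta=2\ln(1+s)/m(T).\tag{1}$$
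If we show that (1) forces $\eta\ge\eta_0$, where $\eta_0\le1$, then
$$\ln(1+s)\ge\frac{\eta_0\log_2n}{16T}.\tag{2}$$
When $m(T)=0$, inequality (2) holds trivially because $s\ge1$.

Call an edge *long* if $u_e>8\mu$. We have $\mathrm{Ent}=\mu\sum_e\pi(e)\psi(u_e/\mu)$, where $\psi(x)=x\ln x-x+1$. The function $\psi$ is nonnegative, and $\psi(x)\ge\frac12x\ln x$ for $x\ge8$. Hence
$$\sum_{e\text{ long}}\pi(e)\,u_e\ln\frac{u_e}\mu\le2\,\mathrm{Ent},\qquad\text{and so}\qquad\sum_{e\text{ long}}\pi(e)\,u_e\le\mathrm{Ent}.\tag{3}$$

### 3.2 Markov type 2

Random walks on the cube are a standard way of using Markov type (see [19]). Our walk is adapted to $\pi$.

Let $t=2^r\ge64$ and $T=8t$. Let $\{Z_i\}$ be the stationary reversible chain on $Q_T$ with $\Pr(Z_0=x,Z_1=y)=\pi(xy)/2$ for each edge $xy$. Away from the terminals, it flips a uniformly random zero or a uniformly random one, each with probability $\frac12$.

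LEMMA 3.1. $\mathbb E\,d(Z_0,Z_t)\ge t/4$.

PROOF. With probability at least $\frac12$, the weight of $Z_0$ lies in $[T/4,3T/4]$. Condition on this event. For $t$ steps the weight stays in $[T/8,7T/8]$, so each step flips any given coordinate with probability at most $4/T$. The expected number of steps that flip a previously flipped coordinate is therefore at most $2t^2/T=t/4$. The distance $d(Z_0,Z_t)$ is at least $t$ minus twice this number of steps. $\square$

LEMMA 3.2 (**Markov type under an entropy bound**). *If a fixed pseudometric $\sigma$ on $Q_T$ has Markov type 2 with constant $M\ge1$, then*
$$\mathbb E\,\sigma(Z_0,Z_t)\le M\big(33\,\mu\sqrt t+20\,t\,\mathrm{Ent}\big).$$

PROOF. Define $\Lambda>8$ by $\Lambda/\ln\Lambda=\sqrt t$. Since $\Lambda\ge\sqrt t$, we have $r\le3\ln\Lambda$. Call an edge *heavy* if $u_e>\Lambda\mu$. Let $\delta$ be the $\pi$-measure of the heavy edges, and let $V^2=\sum_{e\text{ not heavy}}\pi(e)\sigma(e)^2$.

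For $8<x\le\Lambda$ we have $x\le\sqrt t\ln x$. So (3) gives
$$\delta\le\frac{2\,\mathrm{Ent}}{\mu\sqrt t\,(\ln\Lambda)^2},\qquad V\le8\mu+\sqrt{2\mu\sqrt t\,\mathrm{Ent}} .$$
Using $\sqrt{2AB}\le A+B/2$, we deduce that
$$V\le9\mu+\tfrac12\sqrt t\,\mathrm{Ent},\qquad rV\sqrt\delta\le3V\sqrt{\frac{2\,\mathrm{Ent}}{\mu\sqrt t}}\le\frac{24\mu}{\sqrt t}+18\,\mathrm{Ent}.\tag{4}$$

Consider the chain that stays put whenever $Z$ would cross a heavy edge. It is reversible with the same stationary measure, and its mean squared step in $\sigma$ is $V^2$. It can be coupled to agree with $Z$ until the first heavy step. Call a time interval *clean* if $Z$ crosses no heavy edge during it. By Markov type and stationarity,
$$\mathbb E\big[\sigma(Z_i,Z_{i+k})^2\,\mathbf 1\{[i,i+k]\text{ is clean}\}\big]\le M^2kV^2 .$$

Partition the $t$ steps into heavy steps and maximal clean dyadic intervals, and apply the triangle inequality. There are three kinds of contribution to $\mathbb E\,\sigma(Z_0,Z_t)$.

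1. The heavy steps contribute at most $t\,\mathrm{Ent}$, by (3).
2. The whole interval $[0,t]$, when clean, contributes at most $M\sqrt t\,V$.
3. A clean dyadic interval of length $k<t$ is maximal only if its sibling contains a heavy step. This has probability at most $k\delta$. By Cauchy–Schwarz, the interval contributes at most $MkV\sqrt\delta$. Summing over the $t/k$ intervals of each of the $r$ lengths gives $MtrV\sqrt\delta$.

Adding these and using (4) proves the lemma. $\square$

PROOF OF THEOREM 1.2. Let $t$ be the least power of two with $\sqrt t\ge528MD$, and let $T=8t$. Combining (1) with Lemmas 3.1 and 3.2,
$$\frac t{4D}\le M\big(66\sqrt t+20t\eta\big)\le\frac t{8D}+20Mt\eta .$$
Thus $\eta\ge1/(160MD)$. Since $T=O((MD)^2)$, the theorem follows from (2). $\square$

### 3.3 The dichotomy

LEMMA 3.3 (**Type with exceptional edges**). *Let $k,\beta,\sigma$ be as in Theorem 2.1. Suppose that a fraction $\delta$ of the edges of $Q_k$ are marked, and that $\sigma(e)\le\theta$ for every unmarked edge. Put $\omega=\mathbb E_e[\sigma(e)\mathbf 1\{e\text{ is marked}\}]$. Then*
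$$\mathbb E_x\,\sigma(x,\bar x)\le k^{1-\beta}\theta\big(1+4k^{3/2}\sqrt\delta\big)+2k^2\theta\delta+k\omega .$$

PROOF. The *canonical path* from $x$ to $y$ corrects the coordinates from left to right. For independent uniform $x$ and $y$, it contains $k\delta/2$ marked edges in expectation. Call $x$ *good* if more than half of the canonical paths from $x$ avoid all marked edges, and *bad* otherwise. At most a $k\delta$ fraction of the vertices are bad. Any two good vertices have unmarked canonical paths to a common vertex, so their $\sigma$-distance is at most $2k\theta$.

Suppose that a good vertex exists. Let $g$ fix the good vertices and send all bad ones to a single good vertex. Then $\sigma'(x,y)=\sigma(g(x),g(y))$ is a $\mathcal Y$-pseudometric. It is at most $2k\theta$ everywhere, and at most $\theta$ on all but a $3k\delta$ fraction of the edges. Apply Theorem 2.1 to $\sigma'$. It shows that the $x$ for which $x$ and $\bar x$ are both good contribute at most $k^{1-\beta}(\theta+2k\theta\sqrt{3k\delta})$.

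The remaining $x$ have measure at most $2k\delta$. For them, bound $\sigma(x,\bar x)$ by $k\theta$ plus the total $\sigma$-length of the marked edges on the canonical path to $\bar x$. The mean of this last quantity over all $x$ is $k\omega$. $\square$

PROOF OF THEOREM 1.1. The two cases clearly exclude each other, so suppose that case 1 fails. Let $k$ be the least power of $k_0$ with $k^\beta>45D$. Put $T=2k$, and let $\sigma$ satisfy (1).

Choose a random $k$-dimensional subcube of $Q_T$, independently of $\sigma$, as follows. Pick the $k$ free coordinates uniformly, and pick $j\in\{0,\dots,k\}$ uniformly. Set a uniformly random $j$ of the other coordinates to one, and the rest to zero. The law of a uniform edge of this subcube is invariant under permutations of the coordinates. It gives each level probability at most $1/(k+1)\le2/T$. Hence this law is at most $2\pi$.

Apply Lemma 3.3 to the subcube, marking the long edges and taking $\theta=8\mu$. Averaging over both $\sigma$ and the subcube, (1) and (3) give
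$$\mathbb E\theta\le16,\qquad\mathbb E[\theta\delta]\le2\eta,\qquad\mathbb E\omega\le2\eta .$$
By Cauchy–Schwarz, $\mathbb E[\theta\sqrt\delta]\le\sqrt{32\eta}$. Therefore
$$\frac kD\le k^{1-\beta}\big(16+23k^{3/2}\sqrt\eta\big)+4k^2\eta+2k\eta .$$
If $\eta\le k^{-3}$, the right side is at most $45k^{1-\beta}$, contradicting the choice of $k$. So $\eta>k^{-3}$, and (2) gives $\ln(1+s)\ge\log_2n/(32k^4)$. Since $k\le k_0(45D)^{1/\beta}$, case 2 holds with $C=4/\beta$. $\square$

PROOF OF COROLLARY 1.3. A Banach space of nontrivial type does not contain the Hamming cubes with uniformly bounded distortion [3]. So $\{Y\}$ falls under case 2.

Let $g_1,\dots,g_N$ be an Auerbach basis of the subspace. Then $p(\xi)=\frac1N\sum_i\|g_i(\xi)\|_Y$ is a probability density. Every $g$ in the subspace satisfies $\|g(\xi)\|_Y\le Np(\xi)\|g\|$ almost everywhere. Normalize the embedding $F$ to have Lipschitz constant one, and sample $\xi$ with density $p$. Then $\|F(x)(\xi)-F(y)(\xi)\|_Y/p(\xi)$ is an $(N,D)$-embedding over $\{Y\}$. $\square$

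## 4. COORDINATES OF SMALL TREEWIDTH

### 4.1 Lifting to an approximate tree

The next lemma is a quantitative form of a known principle: simply connected spaces that are coarsely one-dimensional resemble trees [10]. Its last step is the usual proof that graphs of small tree-length are hyperbolic [8].

LEMMA 4.1. *Let $G$ be a connected graph whose cycle space over $\mathbb Z_2$ is generated by 4-cycles. Let $Y$ be a graph of treewidth at most $k$, where $k\ge1$. Let $\rho(x,y)=d_Y(f(x),f(y))$ for some $f:V(G)\to Y$, and suppose that $\rho(e)\le s$ for every edge of $G$. Then there is a pseudometric $\tilde\rho\ge\rho$ that equals $\rho$ on the edges of $G$ and satisfies, for all $a,b,u,v$,*
$$\tilde\rho(a,b)+\tilde\rho(u,v)\le\max\{\tilde\rho(a,u)+\tilde\rho(v,b),\ \tilde\rho(a,v)+\tilde\rho(u,b)\}+20ks .$$

PROOF. Add a diagonal to each generating 4-cycle. The cycle space of the resulting graph $G'$ is generated by triangles, and $\rho\le2s$ on its edges.

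Take a tree decomposition of $Y$ with bags $S_t$ of size at most $k+1$, and put
$$W_t=\{x: d_Y(f(x),S_t)\le2s\}.$$
Balls in $Y$ are connected, so the sets $W_t$ form a tree decomposition of $G'$ on the same tree. Assign to each $x\in W_t$ a point of $S_t$ within $2s$ of $f(x)$. Adjacent vertices receive points within $6s$ of each other. Hence every component of $G'[W_t]$ has $\rho$-diameter at most $6ks+4s\le10ks$.

Define a multigraph $\mathcal N$ whose nodes are the pairs $(t,C)$, where $C$ is a component of $G'[W_t]$. For each tree edge $tt'$ and each component $A$ of $G'[W_t\cap W_{t'}]$, join the two nodes over $t$ and $t'$ that contain $A$. The nodes containing a given vertex form a connected set, and every edge of $G'$ lies in some node. In particular, $\mathcal N$ is connected.

We claim that $\mathcal N$ is a tree. Fix its edge given by $tt'$ and $A$. Let $U$ and $U'$ be the unions of the bags on the sides of $t$ and $t'$ respectively. Then $U\cap U'=W_t\cap W_{t'}$, and every edge of $G'$ lies within $U$ or within $U'$. Let $\partial$ be the set of edges between $A$ and $U'\setminus U$.

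If a triangle contains an edge of $\partial$, its third vertex lies in $A$ or in $U'\setminus U$. So every triangle contains zero or two edges of $\partial$. It follows that $\partial$ is a cut: it is the set of edges across which some $\chi:V(G')\to\mathbb Z_2$ changes value.

Now $\chi$ is constant on connected subsets of $U$, and $\chi+\mathbf 1_A$ is constant on connected subsets of $U'$. Label the nodes of $\mathcal N$ on the side of $t$ by $\chi$, and the others by $\chi+\mathbf 1_A$. The label changes across our fixed edge and across no other. So that edge is a bridge, which proves the claim.

Form $G^+$ by making each component $C$ a clique, and give every edge $xy$ the length $\rho(x,y)$. Let $\tilde\rho$ be the shortest-path pseudometric of $G^+$. Then $\tilde\rho\ge\rho$, with equality on the edges of $G^+$. Moreover, $\mathcal N$ is a tree decomposition of $G^+$ whose bags have $\tilde\rho$-diameter at most $10ks$.

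Choose nodes containing $a,b,u,v$. For at least one of the pairings $\{au,vb\}$ and $\{av,ub\}$, the two corresponding paths in $\mathcal N$ share a node. By symmetry, assume it is the first. Shortest $a$-$u$ and $v$-$b$ paths in $G^+$ then meet the bag of that node, at vertices $x$ and $y$ say. To finish, add the inequalities
$$\tilde\rho(a,b)\le\tilde\rho(a,x)+10ks+\tilde\rho(y,b),\qquad \tilde\rho(u,v)\le\tilde\rho(u,x)+10ks+\tilde\rho(y,v).\qquad\square$$

### 4.2 Filled diamonds

Fix an integer $\ell\ge1$, and let $\ell_j=2^j\ell$. We define plane graphs $P_j$ with terminals $a,b$. The outer boundary of $P_j$ consists of a left and a right $a$-$b$ path, each of length $\ell_j$.

Let $P_0$ be a path of length $\ell$, serving as both boundary paths. To form $P_{j+1}$, take the grid $\{0,\dots,\ell_j\}^2$ with terminals $(0,0)$ and $(\ell_j,\ell_j)$. Glue a copy of $P_j$ to the outside of each of its four sides, reflecting if necessary. Each copy is glued along its left boundary, with $a$ at the end nearer to $(0,0)$.

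All bounded faces are 4-cycles, so 4-cycles generate the cycle space. For $m\ge1$, the graph $P_m$ has at most $m4^m\ell^2\le8^m\ell^2$ vertices.

We also define maps $\varphi_j:P_j\to\{0,1\}^{\ell_j}$ that send edges to edges, $a$ to $\mathbf 0$, and $b$ to $\mathbf 1$. Let $\varphi_0$ be any such map. Given $\varphi_j$, let $\gamma$ be the image of the left boundary of $P_j$, which is a geodesic in the cube. On the grid, put $\varphi_{j+1}(x,y)=(\gamma(x),\gamma(y))$. On the four attached graphs, use $(\varphi_j,\mathbf 0)$, $(\varphi_j,\mathbf 1)$, $(\mathbf 0,\varphi_j)$, and $(\mathbf 1,\varphi_j)$, as the side dictates.

The map $\varphi_m$ is 1-Lipschitz and preserves distances within each grid. So every grid is isometrically embedded both in $P_m$ and in $\varphi_m(P_m)$. The corners of the grids form a $C_4$-tower of depth $m$, in which every copy has edge length at least $\ell$.

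PROOF OF THEOREM 1.4. Take $\ell=\lfloor n^{1/2-\varepsilon/4}\rfloor$ and $m=\lfloor\frac\varepsilon6\log_2n\rfloor$. The two spaces are $P_m$ and $\varphi_m(P_m)$, padded to size $n$ by pendant vertices and arbitrary points respectively. Let $k=\lfloor n^{1/2-\varepsilon}\rfloor$.

Pull an $(s,D)$-embedding of either space back to a random pseudometric $\rho$ on $P_m$. Every edge has $\rho(e)\le s$ and $\mathbb E\rho(e)\le1$, and $\mathbb E\rho\ge d/D$ within each grid. Apply Lemma 4.1 to each outcome. This gives $\tilde\rho\ge\rho$ with $\tilde\rho\le s\cdot d_{P_m}$ and $\mathbb E\tilde\rho\le d_{P_m}$.

Apply Lemma 2.2 to $\tilde\rho$. Let $\sigma$ be induced on the resulting copy of $C_4$, and let $u,v$ be its non-terminal corners. The inequality of Lemma 4.1 gives $\sigma(u,v)\le\mathrm{Def}+20ks/\ell$. Taking expectations,
$$\frac2D\le16\sqrt\eta+2\eta+\frac{20ks}\ell .$$

Suppose that $1+s<n^{c\varepsilon/D^2}$, where $c\le\frac12$. Then $s\le n^{\varepsilon/2}$, and $D^2\le\log_2n$ because $s\ge1$. So $20ks/\ell\le1/D$ once $n$ is large in terms of $\varepsilon$. It follows that $\eta\ge(18D)^{-2}$, that is, $\ln(1+s)\ge m/(648D^2)$. This is a contradiction if $c$ is a small enough universal constant. $\square$

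## 5. EXCLUDED MINORS

Call a pseudometric $\sigma$ on a graded graph *straight* if $\sigma(e)\le1$ for every edge and $\sigma(a,b)\ge L-1$. If $\mathrm{ht}(x)\le\mathrm{ht}(y)$, then $\sigma(a,b)\le\mathrm{ht}(x)+\sigma(x,y)+L-\mathrm{ht}(y)$. So a straight pseudometric satisfies
$$|\mathrm{ht}(x)-\mathrm{ht}(y)|-1\le\sigma(x,y)\le d_H(x,y).\tag{5}$$

LEMMA 5.1 (**Straightening**). *For every graded graph $H$ and every $D\ge1$, there is $c>0$ with the following property. Let $\rho$ be an $(s,D)$-embedding, over any class, of a space containing an $H$-tower of depth $m$, and suppose that $\ln(1+s)\le cm$. Then there is a random straight pseudometric $\sigma'$ on $H$ with $\mathbb E\sigma'\ge d_H/(4D)$. Each outcome of $\sigma'$ has the form $\sigma/\lambda$, where $\lambda\ge1/(4D)$ and $\sigma$ is induced on a copy in the tower by an outcome of $\rho$.*

PROOF. Choose $c$ so that Lemma 2.2 gives a copy with $\mathbb E\,\mathrm{Def}\le1/(4D)$. Let $\mathcal G$ be the event that $\lambda\ge1/(4D)$ and $\mathrm{Def}\le\lambda$. On $\mathcal G$, the pseudometric $\sigma/\lambda$ is straight.

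Off $\mathcal G$ we have $\lambda\le1/(4D)+\mathrm{Def}$, so $\mathbb E[\lambda\mathbf 1_{\mathcal G^c}]\le1/(2D)$. Since $\sigma\le\lambda d_H$, it follows that $\mathbb E[\sigma\mathbf 1_{\mathcal G}]\ge d_H/(2D)$. Also, $\mathbb E\lambda=\mathbb E[\sigma(a,b)+\mathrm{Def}]/L\le2$.

Reweight the probability space in proportion to $\lambda\mathbf 1_{\mathcal G}$, and let $\sigma'=\sigma/\lambda$. Its mean is $\mathbb E[\sigma\mathbf 1_{\mathcal G}]/\mathbb E[\lambda\mathbf 1_{\mathcal G}]\ge d_H/(4D)$. $\square$

We use the notion of a fat minor (see [11]), with distances measured in a pseudometric. Let $G$ be a graph with a pseudometric $\sigma$. A *$\kappa$-fat model* of a graph $K$ consists of nonempty connected vertex sets of $G$: a *branch set* $V_v$ for each vertex of $K$, and a *connector* $P_e$ for each edge of $K$. We require that $P_e$ meet $V_v$ whenever $v\in e$, and that every other pair of these sets be at $\sigma$-distance at least $\kappa$. Let $K_h^+$ denote $K_h$ together with one isolated vertex.

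PROPOSITION 5.2. *For all integers $h\ge2$ and $\kappa\ge1$, and every $D\ge1$, there is a graded graph $H$ such that:*

1. *Every $H^{(m)}$ has treewidth at most $h-1$, and is planar if $h=4$.*
2. *If $\sigma$ is a random straight pseudometric on $H$ with $\mathbb E\sigma\ge d_H/D$, then with positive probability $(H,\sigma)$ contains a $\kappa$-fat model of $K_h^+$.*

PROOF. For $h=2$, take the path on $\{0,\dots,2\kappa+2\}$. Use the branch sets $\{0\}$ and $\{\kappa+1\}$, the interval between them as the connector, and $\{2\kappa+2\}$ for the isolated vertex. This model is $\kappa$-fat by (5).

We now prove the statement for $h+2$. We assume either that $h=1$, or that $h\ge2$ and the statement holds for $h$.

**The inner graph.** If $h=1$, let $G$ consist of two isolated vertices. If $h\ge2$, let $H_0$ be given by the statement for $h$, with fatness at least $4D(15\kappa+1)$ and distortion $4D$. Let $G=H_0^{(m)}$, where $m$ is large enough for Lemma 5.1 to apply with $s=1$.

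For $h\ge2$, we claim that every $(1,D)$-embedding $\rho$ of $G$ has an outcome containing a $15\kappa$-fat model of $K_h^+$. By Lemma 5.1 and the choice of $H_0$, some outcome has a model in a copy of $H_0$ that is $(15\kappa+1)\ell$-fat with respect to $\rho$. Here $\ell\ge1$ is the edge length of the copy. Make each set of the model connected in $G$ by adding geodesics along its edges. Since $\rho\le d_G$, every added vertex is within $\rho$-distance $\ell/2$ of the original set. This proves the claim.

**The outer graph.** In both cases $G$ is bipartite and has treewidth at most $h-1$. Give its two sides the labels $0$ and $1$; when $h=1$, label both vertices $0$. Choose an integer $R\ge15\kappa D$, with $R\ge\operatorname{diam}G$ when $h\ge2$.

Form $H$ from $G$ by adding new vertices $a,p,b$ and the following internally disjoint paths. Join $a$ to $p$ by a path of length $R$. Join each $z\in V(G)$ with label $i$ to $p$ by a path of length $R+i$, and to $b$ by a path of length $R+1-i$. Then $H$ is graded with $L=3R+1$, and the vertices of $G$ have heights $2R$ and $2R+1$.

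The graph $H+ab$ is a subdivision of the join of $G$ with the edge $pb$. So it has treewidth at most $h+1$. It is planar when $h=2$, since $G$ is then a path. Both properties survive gluing along edges and deleting edges, so they pass to all recursive powers of $H$. This proves item 1.

Let $\sigma$ be as in item 2. If $h\ge2$, then $G$ is isometrically embedded in $H$, so $\sigma$ restricts to a $(1,D)$-embedding of $G$. If $h=1$, the two vertices of $G$ have expected $\sigma$-distance at least $2R/D\ge15\kappa$. Either way, with positive probability $(G,\sigma)$ contains a $15\kappa$-fat model of $K_h^+$. Fix such an outcome. Denote the branch sets of the clique by $V_1,\dots,V_h$, its connectors by $P_{ij}$, and the isolated branch set by $V_0$.

**Extending the model.** Pick $z_i\in V_i$ for $0\le i\le h$. Let $z_i[t,t']$ be the part of the added path from $p$ through $z_i$ to $b$ whose heights lie in $[2R+t,2R+t']$. Put $w=\kappa+2$. The branch sets of the new clique are
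$$V_i'=V_i\cup z_i[-w,w]\quad(1\le i\le h),\qquad V^-=\bigcup_{i=0}^hz_i[-R,-2w],\qquad V^+=\bigcup_{i=0}^hz_i[2w,R+1].$$
The last two are connected through $p$ and $b$ respectively. We keep the connectors $P_{ij}$ and add
$$P_i^-=z_i[-2w,-w],\qquad P_i^+=z_i[w,2w]\quad(1\le i\le h),\qquad P^0=z_0[-2w,2w].$$
Here $P_i^\pm$ joins $V_i'$ to $V^\pm$, and $P^0$ joins $V^-$ to $V^+$. The isolated branch set is $\{a\}$.

Consider two of these sets that are required to be far apart. In each of the following cases, their heights differ by at least $\kappa+1$, so (5) applies:

- one of them is $\{a\}$, $V^-$, or $V^+$;
- they are $P_i^-$ and $P_j^+$, for any $i,j$;
- one is $P_i^\pm$ and the other is an old connector.

For the remaining cases, note that every vertex of $V_i'$ or $P_i^\pm$ lies within distance $2w+1$ of $V_i$. Likewise, every vertex of $P^0$ lies within distance $2w+1$ of $V_0$. Each remaining pair thus lies near a pair of old sets that were required to be far apart. Its $\sigma$-distance is at least $15\kappa-2(2w+1)\ge\kappa$. We have found a $\kappa$-fat model of $K_{h+2}^+$. $\square$

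PROOF OF THEOREM 1.5. Let $H$ be given by Proposition 5.2, with fatness $2$ and distortion $4D$. Take $H^{(m)}$ for the largest $m$ with $2|E(H)|^m\le n$, and add pendant vertices to reach size $n$. Then $m=\Omega_{h,D}(\log n)$.

Suppose that this graph has an $(s,D)$-embedding over $K_h$-minor-free graphs with $\ln(1+s)\le cm$, where $c$ comes from Lemma 5.1. That lemma and Proposition 5.2 give a map $f:V(H)\to Y$ into a rescaled $K_h$-minor-free graph, for which $d_Y(f(\cdot),f(\cdot))$ is straight and admits a 2-fat model of $K_h$.

Replace each set of the model by its image, together with shortest paths in $Y$ between the images of its adjacent vertices. Every added vertex is within $\frac12$ of the image. So the new sets are connected, and they are disjoint except where a connector meets one of its two branch sets. Each connector contains a path between its two branch sets that is internally disjoint from both. Hence $Y$ has a $K_h$ minor, a contradiction. We conclude that $\ln(1+s)>cm=\Omega_{h,D}(\log n)$. $\square$

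## 6. REFERENCES

[1] A. Andoni, M. Charikar, O. Neiman, and H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. In *FOCS*, 2011.

[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2(2):137–172, 1992.

[3] J. Bourgain, V. Milman, and H. Wolfson. On type of metric spaces. *Trans. Amer. Math. Soc.*, 294(1):295–317, 1986.

[4] B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. ACM*, 52(5):766–788, 2005.

[5] B. Brinkman, A. Karagiozova, and J. R. Lee. Vertex cuts, random walks, and dimension reduction in series-parallel graphs. In *STOC*, 2007.

[6] D. E. Carroll and A. Goel. Lower bounds for embedding into distributions over excluded minor graph families. In *ESA*, 2004.

[7] A. Chakrabarti, A. Jaffe, J. R. Lee, and J. Vincent. Embeddings of topological graphs: Lossy invariants, linearization, and 2-sums. In *FOCS*, 2008.

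[8] V. Chepoi, F. Dragan, B. Estellon, M. Habib, and Y. Vaxès. Diameters, centers, and approximating trees of $\delta$-hyperbolic geodesic spaces and graphs. In *SoCG*, 2008.

[9] J. Ding, J. R. Lee, and Y. Peres. Markov type and threshold embeddings. *Geom. Funct. Anal.*, 23, 2013. arXiv:1208.6088.

[10] K. Fujiwara and K. Whyte. A note on spaces of asymptotic dimension one. *Algebr. Geom. Topol.*, 7, 2007.

[11] A. Georgakopoulos and P. Papasoglu. Graph minors and metric spaces. arXiv:2305.07456.

[12] R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.*, 30:1–13, 1978.

[13] W. B. Johnson and G. Schechtman. Diamond graphs and super-reflexivity. *J. Topol. Anal.*, 1(2):177–189, 2009.

[14] J. R. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: Dimension, snowflakes, and average distortion. *European J. Combin.*, 26(8), 2005.

[15] J. R. Lee and A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal.*, 14(4):745–747, 2004.

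[16] J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom.*, 43(2), 2010.

[17] M. Mendel. Metric dichotomies. arXiv:0710.1994.

[18] A. Naor, G. Pisier, and G. Schechtman. Impossibility of dimension reduction in the nuclear norm. In *SODA*, 2018.

[19] A. Naor and G. Schechtman. Remarks on non linear type and Pisier's inequality. *J. Reine Angew. Math.*, 552:213–236, 2002.

[20] OpenAI. $L_1$ embeddings of graphs of bounded treewidth. Preprint, github.com/openai/math, 2026.

[21] O. Regev. Entropy-based bounds on dimension reduction in $L_1$. *Israel J. Math.*, 195, 2013. arXiv:1108.1283.
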